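# Step Halving in the MM Algorithm for Nonlinear Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MM algorithm of Hunter and Lange computes regression quantiles by perturbing the objective function with a small constant $\epsilon$, taking a Gauss-Newton step on a surrogate, and halving the step until the surrogate drops. Its authors proved convergence for linear models. We treat nonlinear models without changing the algorithm or assuming convexity. Suppose the iterates stay in a compact set on which the model has full rank and obeys a curvature inequality. Then their limit points are stationary for the perturbed objective, and they converge if the model is analytic. If the problem is three times continuously differentiable and nondegenerate as well, then for small $\epsilon$ all but $O(\epsilon^{-1/5})$ iterates lie within $O(\epsilon)$ of a stationary point of the original objective. The exponent $1/5$ is sharp under these assumptions, and a different acceptance test lowers the count to $O(\ln(1/\epsilon))$. For an analytic model in $p$ parameters that is identifiable globally and to first order, the rank, curvature, and nondegeneracy assumptions hold for almost all samples of size $n\ge 2p+1$, provided the quantile level $q$ makes $nq$ a noninteger.

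*Key words and phrases:* Gauss-Newton method, iteration complexity, $L_1$ regression, majorization, sufficient decrease.

## 1 Introduction

Halving a step until it goes downhill is a standard safeguard in statistical computing, although it does not by itself force convergence (Dennis and Schnabel, 1983). Consider fitting the single observation $y=0$ with the odd, strictly increasing function
$$f(\theta)=11\theta^5-38\theta^3+91\theta. \tag{1}$$
Since $f(1)=64$, $f'(1)=32$, and $f''(1)=-8$, Newton's map sends $1$ to $-1$ and has derivative $-1/2$ there. Started slightly to the right of 1, the iterates alternate in sign while $|\theta^k|$ decreases to 1. Every full step reduces $|f|$, so none is halved, and the solution $\theta=0$ is never approached.

This sequence is also a run, at level $q=1/2$, of the MM algorithm that Hunter and Lange (2000) proposed for the regression quantiles of Koenker and Bassett (1978). Their main convergence result, Proposition 4, covers linear models of full rank. For nonlinear models they note that step halving makes the iteration map discontinuous. Following Lange (1995), they recover convergence by substituting an exact line search and assuming strict convexity. The behavior of the algorithm as actually stated was left open.

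We give conditions under which it converges and determine how its worst-case iteration count depends on the perturbation constant $\epsilon$. The conditions for convergence include every linear model of full rank. Under additional smoothness and nondegeneracy conditions, the count is of exact order $\epsilon^{-1/5}$.

Section 2 recalls the algorithm. Section 3 establishes convergence, and Section 4 counts iterations. Section 5 shows that our conditions hold for almost all data in a broad class of models and describes a problem attaining the worst case. A short discussion follows, and the proofs are collected in the appendix.

## 2 The Algorithm

Let $f:R^p\to R^n$ be continuously differentiable, and let $J=df(\theta)$ have rows $a_1,\dots,a_n$. Fix $y\in R^n$, $q\in(0,1)$, and $\epsilon\in(0,1]$, and put
$$b=2q-1,\qquad r_i=y_i-f_i(\theta),\qquad \omega_i=\epsilon+|r_i|,\qquad v_i=r_i/\omega_i.$$
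Quantities written without an argument are evaluated at $\theta$. A regression quantile minimizes the first of the two functions
$$L(\theta)=\frac12\sum_{i=1}^n(|r_i|+br_i),\qquad L_\epsilon(\theta)=L(\theta)-\frac\epsilon2\sum_{i=1}^n\ln\omega_i.$$
The algorithm works with the second. The $i$th term of $L_\epsilon$ is a convex function of $r_i$ with derivative $(v_i+b)/2\in(-1,1)$, and $L_\epsilon(\phi)$ is majorized at $\theta$ by
$$Q_\epsilon(\phi\mid\theta)=L_\epsilon(\theta)+\frac12\sum_{i=1}^n\left[\frac{r_i(\phi)^2-r_i^2}{2\omega_i}+b\{r_i(\phi)-r_i\}\right].$$
With $W=\mathrm{diag}(1/\omega_i)$, the Gauss-Newton direction $\Delta$ and its weighted length $N$ are
$$\Delta=(J^tWJ)^{-1}J^t(v+b\mathbf 1),\qquad N^2=\sum_{i=1}^n\frac{(a_i\Delta)^2}{\omega_i}=-2\,dL_\epsilon(\theta)\Delta. \tag{2}$$
The update is $\theta^{k+1}=\theta^k+\alpha_k\Delta(\theta^k)$, where $\alpha_k$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ that passes the test
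$$Q_\epsilon(\theta+\alpha\Delta\mid\theta)<Q_\epsilon(\theta\mid\theta) \tag{3}$$
at $\theta=\theta^k$. If $\Delta=0$, we take $\alpha_k=1$. We impose no stopping rule and call the infinite sequence $\{\theta^k\}$ a *run*.

Throughout, $\Omega$ is a compact set, and a *run in $\Omega$* is one whose iterates all belong to $\Omega$. Trial points rejected by (3) may lie elsewhere. If $\|f(\theta)\|\to\infty$ as $\|\theta\|\to\infty$, Proposition 3 of Hunter and Lange (2000) shows that the compact set $\{\theta:L_1(\theta)\le L(\theta^0)+n\}$ contains all regression quantiles and all $\theta$ with $L_\epsilon(\theta)\le L_\epsilon(\theta^0)$. In that case one set $\Omega$ serves for every $\epsilon$ and every start in a given bounded set.

## 3 Convergence Results

We need two conditions.

**(C1)** The matrix $J$ has rank $p$ at each point of $\Omega$.

**(C2)** There is a constant $K$ such that for all $\theta,\phi\in\Omega$,
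$$\|f(\phi)-f(\theta)-J(\theta)(\phi-\theta)\|_1\le K\sum_{i=1}^n\left[r_i(\phi)^2-r_i(\theta)^2\right]^2.$$

The curvature inequality (C2) resembles the tangential cone condition used in inverse problems (Hanke et al., 1995). Linear models satisfy it with $K=0$.

For twice continuously differentiable $f$, both conditions hold if the data *separate* $\Omega$. By this we mean that the map $\Phi(\theta)=(r_1^2,\dots,r_n^2)$ is one-to-one on $\Omega$ and has a differential of rank $p$ there. Indeed, $d\Phi=-2\,\mathrm{diag}(r)J$ gives (C1). Compactness bounds $\|\Phi(\phi)-\Phi(\theta)\|/\|\phi-\theta\|$ away from zero, and Taylor's theorem then gives (C2).

Test (3) accepts an arbitrarily small drop in the surrogate. The objective, however, also drops by the gap between itself and the surrogate, a source of descent familiar from the EM algorithm (Chrétien and Hero, 2000). Our first result shows that the two drops together always meet the sufficient decrease standard of Armijo (1966), with a constant free of $\epsilon$ and $q$.

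**Proposition 1** *Assume (C1) and (C2), and let $M=1+\max\{|r_i(\theta)|:\theta\in\Omega,\ 1\le i\le n\}$. Suppose that $0<\alpha\le1$, that $\theta$ and $\phi=\theta+\alpha\Delta$ lie in $\Omega$, and that $Q_\epsilon(\phi\mid\theta)\le Q_\epsilon(\theta\mid\theta)$. Then*
$$L_\epsilon(\theta)-L_\epsilon(\phi)\ \ge\ \frac{\alpha N^2}{32+288KM^3}.$$

**Proposition 2** *Under (C1) and (C2), every limit point of a run in $\Omega$ is a stationary point of $L_\epsilon$. The run converges if $L_\epsilon$ has finitely many stationary points in $\Omega$ or if $f$ is real analytic.*

In a linear model of full rank, $L_\epsilon$ is strictly convex, so Proposition 2 contains Proposition 4 of Hunter and Lange (2000). Example (1) shows that (C2) cannot be dropped, even for a one-to-one polynomial model whose objective has a single stationary point.

The closest result we know for nonlinear residuals is that of Sigl (2016). She solves each weighted nonlinear least squares problem exactly and either assumes local convexity or adds a convexifying term. The general theories of Bolte and Pauwels (2016) and Lange et al. (2021) obtain convergence of the iterates from exact minimization of strongly convex surrogates. Here the surrogate need not be convex, and it is only decreased.

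## 4 Counting Iterations

Let $Z=Z(\theta)=\{i:r_i=0\}$. We call $\theta$ a *critical point* of $L$ if some vector $u$ satisfies
$$\sum_{i=1}^n(u_i+b)a_i=0,\qquad u_j=\mathrm{sign}(r_j)\ \text{ for } j\notin Z. \tag{4}$$
We call $\theta$ a *stationary point* of $L$ if $u$ can be chosen with all $|u_i|\le1$. This is the usual first-order condition for a local minimum. The next two conditions are standard nondegeneracy requirements.

**(C3)** The function $f$ is three times continuously differentiable, and at each point of $\Omega$ the rows $a_i$, $i\in Z$, are linearly independent.

**(C4)** At each critical point in $\Omega$, we have $|u_i|\ne1$ for $i\in Z$, and the quadratic form $\sum_i(u_i+b)d^2f_i$ is nonsingular on the subspace $\{z:a_iz=0 \text{ for } i\in Z\}$.

The form in (C4) may be indefinite, so saddle points are allowed. The following proposition is our main result.

**Proposition 3** *Assume (C1)–(C4). Then $L$ has finitely many stationary points in $\Omega$. There are constants $\epsilon_0>0$, $C$, and $\lambda<1$, depending only on $f$, $y$, $q$, and $\Omega$, such that the following statements hold for all $\epsilon\le\epsilon_0$, all $\delta\in(0,1)$, and every run in $\Omega$.*

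*(a) Each stationary point $\theta^*$ of $L$ in $\Omega$ lies within $C\epsilon$ of a stationary point $\theta^*_\epsilon$ of $L_\epsilon$. The run converges to a member $\bar\theta$ of the finite set $S_\epsilon$ of these points $\theta^*_\epsilon$, and $\limsup_k\|\theta^k-\bar\theta\|^{1/k}\le\lambda$.*

*(b) The number of indices $k$ with $\mathrm{dist}(\theta^k,S_\epsilon)>\delta$ is at most*
$$C\left[\epsilon^{-1/5}+\ln(1/\delta)\right]. \tag{5}$$

*(c) If $L$ has only one stationary point $\theta^*$ in $\Omega$, then $\|\theta^k-\theta^*_\epsilon\|\le\delta$ for every $k$ exceeding the quantity (5).*

Taking $\delta=\epsilon$ shows that all but $O(\epsilon^{-1/5})$ iterates lie within $O(\epsilon)$ of an exact stationary point of $L$. If $\Omega$ contains a regression quantile and no other stationary point, then every iterate after the first $O(\epsilon^{-1/5})$ is within $O(\epsilon)$ of that quantile. By comparison, Propositions 5 and 6 of Hunter and Lange (2000) bound the error in $L$ by $n\epsilon\ln(1/\epsilon)$ and give no rate for the error in $\theta$.

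The exponent in (5) is best possible.

**Proposition 4** *There is an infinitely differentiable problem with $p=4$, $n=9$, and $q=1/2$ that has the following properties. Conditions (C1)–(C4) hold on every compact set, $\|f(\theta)\|\to\infty$ as $\|\theta\|\to\infty$, and the only stationary point of $L$ is the regression quantile $\hat\theta$. For each $\epsilon\le2^{-10}$, some start with $\|\theta^0\|\le1$ gives*
$$\|\theta^k-\hat\theta\|>1\qquad\text{for all } k\le\tfrac14\epsilon^{-1/5}.$$

An informal calculation explains the exponent. Suppose the run follows a curved surface $r_i=0$, where the $i$th weight is $1/\epsilon$. A step of size $\alpha$ gains about $\alpha$ in the surrogate, but it loses about $e^2/\epsilon$ if it leaves the surface by a distance $e$. This is a form of the effect described by Maratos (1978). Ordinarily $e$ is of order $\alpha^2$, which forces $\alpha\approx\epsilon^{1/3}$. Such a step moves $r_i$ away from zero and lowers its weight, so the obstruction soon disappears. It persists only if the second-order part of $e$ is no larger than the third-order part. The balance $\alpha^6/\epsilon\approx\alpha$ then gives $\alpha\approx\epsilon^{1/5}$.

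The delay comes from testing the surrogate. An Armijo test on the objective removes it and requires no further linear algebra.

**Proposition 5** *Assume (C1), (C3), and (C4), and replace test (3) by*
$$L_\epsilon(\theta+\alpha\Delta)\le L_\epsilon(\theta)-\alpha N^2/8. \tag{6}$$
*Then the conclusions of Proposition 3 hold with (5) replaced by $C\ln[1/(\epsilon\delta)]$.*

Earlier rates for reweighted least squares mostly concern convex problems. Beck (2015) obtains a sublinear rate whose constant depends on the smoothing parameter. Kümmerle et al. (2021) and Peng et al. (2022) prove global linear rates for linear models, using adaptive smoothing and a null space or range space property. For nonlinear models, Drusvyatskiy and Lewis (2018) and Drusvyatskiy and Paquette (2019) analyze the prox-linear method, which poses a regularized convex program at each iteration. Our use of error bounds is in their spirit, but their results do not cover the iteration of Section 2.

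## 5 Examples

The conditions hold for almost all data in the following class of models.

**Proposition 6** *Let $f_i(\theta)=g(x_i,\theta)$, where $g$ is real analytic on $\mathcal X\times R^p$ and $\mathcal X$ is a connected open subset of a Euclidean space. Let $\Theta\subset R^p$ be open. Suppose that $g(\cdot,\theta)\ne g(\cdot,\phi)$ for distinct $\theta,\phi\in\Theta$, and that $d_\theta g(\cdot,\theta)z$ does not vanish identically for any $\theta\in\Theta$ and $z\ne0$. If $n\ge2p+1$, then for Lebesgue almost all $(x_1,y_1),\dots,(x_n,y_n)$, conditions (C1)–(C3) hold on every compact subset of $\Theta$. If $nq$ is not an integer, the same is true of (C4).*

For instance, the proposition applies to $g(x,\theta)=\theta_1e^{\theta_2x}$ with $\Theta=\{\theta_1>0\}$ and $n\ge5$. When $\Theta=R^p$ and $\|f(\theta)\|\to\infty$, no separate assumption about the location of the run is needed. The threshold $2p+1$ and the dimension count behind it come from Sontag (2002). The generic nature of conditions like (C3) and (C4) goes back to Spingarn and Rockafellar (1979).

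Some restriction like the one on $nq$ is necessary. For the median of the two numbers $\pm1$, the update on $(-1,1)$ is $\theta\mapsto\theta/(1+\epsilon)$, and no rate $\lambda<1$ serves for all $\epsilon$.

We now describe the problem of Proposition 4. Define
$$h_1=\theta_1,\qquad h_2=\theta_1+\theta_2,\qquad h_3=\theta_1+\theta_3-\theta_1\theta_2-\tfrac12\theta_1^2,\qquad h_4=\theta_4-\theta_1\theta_3+\tfrac13\theta_1^3.$$
The map $\theta\mapsto h$ has a polynomial inverse. Let $\psi$ be an infinitely differentiable convex function that vanishes on $(-\infty,2]$ but is not identically zero. The nine residuals are
$$e^{-h_j}\ \text{ and }\ 1+\psi(h_j)\quad(j=1,2,3),\qquad -1-h_4,\qquad -h_4,\qquad 1-h_4. \tag{7}$$
In the coordinates $h$ the objective is convex and separable. In the coordinates $\theta$, a step of size $3\theta_2$ along the initial stretch of the surface $h_4=0$ lands exactly on that surface. Longer steps leave it and are rejected.

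## 6 Discussion

Under (C1) and (C2), step halving needs no repair to produce stationary limit points. Under (C1)–(C4), its asymptotic rate is bounded away from 1 uniformly in small $\epsilon$. Its weakness is the transient phase, which can last on the order of $\epsilon^{-1/5}$ iterations. Test (6) shortens this phase to $O(\ln(1/\epsilon))$ and dispenses with (C2), so on theoretical grounds it is the better test.

These results have limits. A stationary point need not be a minimum, and the constants depend on the data and on $\Omega$. Proposition 4 concerns one smooth but nonanalytic problem, with starts that depend on $\epsilon$. It shows that (5) is sharp under (C1)–(C4), but it does not show that slow runs are typical. Whether the exponent can be lowered for almost all data in an analytic model remains open.

## 7 Appendix: Proofs

The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $f$, $y$, $q$, and $\Omega$. We write $\ell_k=L_\epsilon(\theta^k)$ and $N_k=N(\theta^k)$. Since $N^2\ge\|J\Delta\|^2/M$, condition (C1) gives
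$$\|\Delta\|\le CN\quad\text{on }\Omega. \tag{8}$$
For $\phi=\theta+\alpha\Delta$, define the change $\xi_i$ in the $i$th residual and its nonlinear part $e_i=e_i(\theta,\alpha)$ by
$$\xi_i=r_i(\phi)-r_i=-\alpha a_i\Delta+e_i.$$
By (2),
$$2[Q_\epsilon(\phi\mid\theta)-L_\epsilon(\theta)]=-\alpha N^2+\sum_i(v_i+b)e_i+\sum_i\frac{\xi_i^2}{2\omega_i}. \tag{9}$$

**Proof of Proposition 1:** Let $A_i=|r_i|$ and $B_i=|r_i(\phi)|$. Direct integration shows that $2[Q_\epsilon(\phi\mid\theta)-L_\epsilon(\phi)]$ equals $G=\sum_iG_i$, where
$$G_i=\int_{A_i}^{B_i}\frac{t(t-A_i)}{\omega_i(\epsilon+t)}\,dt\ \ge\ \frac{(B_i-A_i)^2(A_i+2B_i)}{6\,\omega_i\,(\epsilon+\max\{A_i,B_i\})}. \tag{10}$$
In particular, $G_i\ge(B_i^2-A_i^2)^2/(12M^3)$, so (C2) gives $\|e\|_1\le12KM^3G$.

Suppose first that $|\xi_i|\ge4\omega_i$. Then $B_i\ge3\omega_i$, $B_i-A_i\ge|\xi_i|/2$, and $\epsilon+B_i\le4B_i/3$. Inequality (10) yields $\xi_i^2/(2\omega_i)\le8G_i$. Suppose instead that $|\xi_i|<4\omega_i$. Then
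$$\xi_i^2=-\alpha\xi_ia_i\Delta+\xi_ie_i\le\tfrac12\xi_i^2+\tfrac12\alpha^2(a_i\Delta)^2+4\omega_i|e_i|.$$
Thus in both cases
$$\frac{\xi_i^2}{2\omega_i}\le\frac{\alpha^2(a_i\Delta)^2}{2\omega_i}+4|e_i|+8G_i.$$
Put $D=2[L_\epsilon(\theta)-Q_\epsilon(\phi\mid\theta)]\ge0$. Substituting in (9) and using $|v_i+b|\le2$ gives
$$\alpha N^2\le D+\tfrac12\alpha^2N^2+6\|e\|_1+8G.$$
Hence $\alpha N^2/2\le(8+72KM^3)(D+G)$. Since $D+G=2[L_\epsilon(\theta)-L_\epsilon(\phi)]$, the result follows. ■

**Proof of Proposition 2:** Here constants may depend on $\epsilon$. Proposition 1 gives $\sum_k\alpha_kN_k^2<\infty$. Suppose a subsequence converges to a nonstationary point. At that point $N>0$, and some power $\alpha^*$ of $1/2$ passes the strict test (3). By continuity, $\alpha^*$ also passes the test nearby. Along the subsequence we therefore have $\alpha_k\ge\alpha^*$ eventually, with $N_k$ bounded away from zero. This contradicts summability.

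By (8), $\|\theta^{k+1}-\theta^k\|\to0$. A bounded sequence with this property and finitely many limit points converges.

For analytic $f$ we use the argument of Absil et al. (2005). The function $L_\epsilon$ is continuously differentiable and subanalytic. The Łojasiewicz inequality (Bolte et al., 2007, Theorem 3.1) states that near any stationary point $\bar\theta$ of such a function, $|L_\epsilon(\theta)-L_\epsilon(\bar\theta)|^\nu\le C\|dL_\epsilon(\theta)\|$ for some $\nu\in[0,1)$. The limit set of the run is compact, and $L_\epsilon$ equals $\ell_\infty=\lim\ell_k$ on it. A finite cover therefore gives one exponent $\nu$ with $(\ell_k-\ell_\infty)^\nu\le C\|dL_\epsilon(\theta^k)\|$ for all large $k$. We may assume that $\ell_k>\ell_\infty$ for all $k$, since otherwise the run is eventually constant.

Equation (2) implies $\|dL_\epsilon\|\le CN$. Proposition 1 and (8) then give
$$\ell_k-\ell_{k+1}\ge c\,\|dL_\epsilon(\theta^k)\|\,\|\theta^{k+1}-\theta^k\|.$$
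By concavity of $t^{1-\nu}$,
$$\|\theta^{k+1}-\theta^k\|\le C\left[(\ell_k-\ell_\infty)^{1-\nu}-(\ell_{k+1}-\ell_\infty)^{1-\nu}\right]$$
for large $k$. The step lengths are summable, and the run converges. ■

Proposition 3 rests on three lemmas. Define $u=W(r-J\Delta)$, so that
$$\mathrm{diag}(\omega)\,u+J\Delta=r,\qquad J^t(u+b\mathbf 1)=0. \tag{11}$$
It follows that $a_i\Delta=\omega_i(v_i-u_i)$ and $N^2=\sum_i\omega_i(v_i-u_i)^2$.

**Lemma 1** *Assume (C1) and (C3). There is a compact neighborhood $\Omega'$ of $\Omega$ such that (11) defines $(u,\Delta)$ as a Lipschitz function of $(\theta,\epsilon)\in\Omega'\times[0,1]$. For $\theta\in\Omega$ and $\epsilon,\alpha\in(0,1]$, we have*
$$N\le C,\qquad |a_i\Delta|\le C\omega_i,\qquad \|e(\theta,\alpha)\|_1\le C\alpha^2N^2.$$
*If $\phi=\theta+\alpha\Delta$ also lies in $\Omega$, then $|N(\phi)-N|\le C\alpha N$.*

**Proof:** Suppose $\theta\in\Omega$, $\mathrm{diag}(\omega)u+J\Delta=0$, and $J^tu=0$. Then $\sum_i\omega_iu_i^2=0$, so $u$ is supported on $Z$. Conditions (C3) and (C1) give $u=0$ and $\Delta=0$ in turn. The matrix of (11) is thus invertible on $\Omega\times[0,1]$, and by continuity on some $\Omega'\times[0,1]$. Its entries and the right-hand side are Lipschitz, so the solution is Lipschitz and bounded. This gives the first two displayed bounds. The third follows from Taylor's theorem and (8), since all trial points lie in a fixed ball.

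For the last claim, $N$ is the Euclidean norm of the vector with entries $\chi(r_i,u_i)$, where
$$\chi(t,s)=t(\epsilon+|t|)^{-1/2}-s(\epsilon+|t|)^{1/2}.$$
For bounded $s$ we have $|\partial_t\chi|\le C(\epsilon+|t|)^{-1/2}$. The integral of $(\epsilon+|t|)^{-1/2}$ over any interval of length $l$ is at most $2\sqrt{2l}$. If the interval has endpoint $r_i$, the integral is also at most $4l/\sqrt{\omega_i}$, as one sees by separating the cases $l\le\omega_i/2$ and $l>\omega_i/2$. Moving $r_i$ first by $-\alpha a_i\Delta$ and then by $e_i$ therefore changes $\chi$ by at most
$$C\left(\alpha|a_i\Delta|/\sqrt{\omega_i}+\sqrt{|e_i|}\right)\le C\alpha N.$$
Moving $u_i$ to $u_i(\phi)$ changes $\chi$ by at most $C\alpha\|\Delta\|\le C\alpha N$. ■

**Lemma 2** *Assume (C1)–(C3). Let $m=2n+1$ and $\Gamma(t)=\min\{t,\epsilon^{1/5}t^{4/5}\}$. Every run in $\Omega$ satisfies*
$$\ell_k-\ell_{k+m}\ge c\,\Gamma(N_k^2)\qquad\text{for all }k. \tag{12}$$

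**Proof:** Write $N=N_k$, assume $N>0$, and put
$$\tau=c_0\min\{1,(\epsilon/N^2)^{1/5}\}.$$
The constant $c_0<1/4$ will be taken sufficiently small. The constants in the estimates leading to the contradiction below do not depend on it. By Lemma 1,
$$N/2\le N_j\le2N\qquad\text{whenever } j\ge k \text{ and } \alpha_k+\dots+\alpha_{j-1}\le\tau. \tag{13}$$
We claim that $\alpha_k+\dots+\alpha_{k+m-1}>\tau$. Granting this, sum Proposition 1 from $k$ through the first index at which the sum of the step sizes exceeds $\tau$. In view of (13), this gives $\ell_k-\ell_{k+m}\ge c\tau N^2$, which is (12).

Suppose the claim is false, and let $j$ range over $k,\dots,k+m-1$. Each trial size $\alpha=2\alpha_j$ was rejected. By (9) and Lemma 1,
$$0\le-\alpha N_j^2+C\alpha^2N_j^2+\sum_i\frac{e_i(\theta^j,\alpha)^2}{\omega_i(\theta^j)}.$$
Since $\alpha\le2c_0$, some $i$ satisfies
$$e_i(\theta^j,2\alpha_j)^2\ge c\,\alpha_jN^2\omega_i(\theta^j). \tag{14}$$
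We then say that $i$ *blocks* at time $j$. There are $2n+1$ times, so some $i$ blocks at three times $j_1<j_2<j_3$. Fix this $i$, and set
$$\kappa=-\tfrac12\Delta(\theta^k)^t\,d^2f_i(\theta^k)\,\Delta(\theta^k).$$
Then $|\kappa|\le CN^2$. By (8), (13), and Lemma 1, both $\|\theta^j-\theta^k\|$ and $\|\Delta(\theta^j)-\Delta(\theta^k)\|$ are at most $C\tau N$. Taylor's theorem and the bound $N\le C$ therefore give a constant $C_1$ with
$$|e_i(\theta^j,\alpha)-\alpha^2\kappa|\le C_1\alpha^2\tau N^2\qquad\text{for } 0<\alpha\le2\tau. \tag{15}$$

If $|\kappa|\le2C_1\tau N^2$, then (14), (15), and $\omega_i\ge\epsilon$ imply
$$\epsilon\le C\alpha_{j_1}^3\tau^2N^2\le C\tau^5N^2\le Cc_0^5\epsilon.$$
This is impossible for small $c_0$.

Hence $|\kappa|>2C_1\tau N^2$. We take $\kappa>0$; for $\kappa<0$, the same argument applies to $-r_i$. By (15), $e_i(\theta^j,\alpha)$ lies between $\alpha^2\kappa/2$ and $3\alpha^2\kappa/2$. At each of the $m$ times, Lemma 1 thus gives
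$$r_i(\theta^{j+1})\ge r_i(\theta^j)-C\alpha_j\omega_i(\theta^j)+\tfrac12\alpha_j^2\kappa. \tag{16}$$
At a time when $i$ blocks, (14) and $\kappa\le CN^2$ give
$$\epsilon\le\omega_i(\theta^j)\le C\alpha_j^3\kappa. \tag{17}$$
For small $c_0$, inequalities (16) and (17) show that $r_i(\theta^{j+1})\ge\alpha_j^2\kappa/4\ge2\epsilon$ at such a time.

At any later time $l$ with $r_i(\theta^l)\ge\epsilon$, inequality (16) implies $r_i(\theta^{l+1})\ge(1-C\alpha_l)r_i(\theta^l)$. The product of these factors is at least $1/2$, because the step sizes sum to at most $c_0$. By induction, $r_i$ stays at or above $\alpha_j^2\kappa/8$ through time $k+m-1$.

If $i$ blocks again at time $j'>j$, then (17) at time $j'$ yields $\alpha_j^2\le C\alpha_{j'}^3$. Applying this twice gives $\alpha_{j_1}\le C\tau^{9/4}$. Finally, (17) at time $j_1$ gives
$$\epsilon\le C\tau^{27/4}N^2\le C\tau^5N^2\le Cc_0^5\epsilon,$$
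and we again have a contradiction. ■

**Lemma 3** *Assume (C1), (C3), and (C4). Then $L$ has finitely many critical points in $\Omega$. For all sufficiently small $\epsilon$, each stationary point $\theta^*$ of $L$ in $\Omega$ lies within $C\epsilon$ of a stationary point $\theta^*_\epsilon$ of $L_\epsilon$, and each $\theta\in\Omega$ satisfies one of the following alternatives:*

*(i) $\|\theta-\theta^*_\epsilon\|^2+|L_\epsilon(\theta)-L_\epsilon(\theta^*_\epsilon)|\le CN^2$ for some stationary point $\theta^*\in\Omega$;*

*(ii) $\epsilon+|L_\epsilon(\theta)-L_\epsilon(\theta^*)|\le CN^2$ for some critical point $\theta^*\in\Omega$;*

*(iii) $N^2\ge c$.*

**Proof:** When $\epsilon=0$, the solution of (11) has $\Delta=0$ exactly when $\theta$ is critical, and $u$ is then the vector in (4). In particular, the critical points in $\Omega$ form a closed set.

Fix a critical point $\theta^*\in\Omega$ with zero set $Z$ and vector $u^*$. For $(\theta,t,\epsilon)$ near $(\theta^*,u^*_Z,0)$, define the continuously differentiable map
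$$\Xi_\epsilon(\theta,t)=\Big(r_Z,\ \sum_{i\in Z}(t_i+b)a_i^t+\sum_{j\notin Z}(v_j+b)a_j^t\Big).$$
It vanishes at $(\theta^*,u^*_Z,0)$, where its differential in $(\theta,t)$ is
$$\begin{pmatrix}-J_Z&0\\ H&J_Z^t\end{pmatrix},\qquad H=\sum_i(u_i^*+b)d^2f_i(\theta^*). \tag{18}$$
This matrix is nonsingular by (C3) and (C4). On a fixed small neighborhood, uniformly for small $\epsilon$, we therefore have
$$\|\theta-\theta'\|\le C\|\Xi_\epsilon(\theta,t)-\Xi_\epsilon(\theta',t')\|. \tag{19}$$
By Lemma 1, $u$ is close to $u^*$ when $\theta$ is close to $\theta^*$ and $\epsilon$ is small. By (11),
$$\Xi_\epsilon(\theta,u_Z)=\Big(r_Z,\ \sum_{j\notin Z}\frac{a_j\Delta}{\omega_j}\,a_j^t\Big)=\big(r_Z,\ O(\|\Delta\|)\big). \tag{20}$$
At a nearby critical point, with $\epsilon=0$, we have $\Delta=0$ and $|u_i|\ne1$ for $i\in Z$. This forces $r_Z=0$, and then (19) and (20) give $\theta=\theta^*$. Thus the critical points in $\Omega$ are isolated, hence finite in number.

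*Suppose that $\theta^*$ is stationary,* so that $|u_i^*|<1$ for $i\in Z$. Apply the implicit function theorem to the continuously differentiable system
$$\Xi_\epsilon(\theta,t)=\Big(\Big(\frac{\epsilon t_i}{1-|t_i|}\Big)_{i\in Z},\ 0\Big).$$
It gives a solution $(\bar\theta,\bar t)=(\theta^*,u_Z^*)+O(\epsilon)$. Let bars denote values at $\bar\theta$. The first block of equations says that $\bar v_Z=\bar t$, and the second then says that $dL_\epsilon(\bar\theta)=0$. We take $\theta^*_\epsilon=\bar\theta$ and note that $\bar u=\bar v$.

For $\theta\in\Omega$ near $\theta^*$, put
$$\sigma=\|\theta-\bar\theta\|,\qquad T=\sum_{i\in Z}\frac{(r_i-\bar r_i)^2}{\omega_i},\qquad \eta=\sum_{i\in Z}\omega_i.$$
The identity $\omega_i(v_i-\bar v_i)=r_i-\bar r_i-\bar v_i(|r_i|-|\bar r_i|)$ gives
$$(1-|\bar v_i|)\,|r_i-\bar r_i|\le\omega_i|v_i-\bar v_i|\le2|r_i-\bar r_i|. \tag{21}$$
For $i\in Z$, the factor $1-|\bar v_i|$ is bounded away from zero. Lemma 1 gives $|u_i-\bar v_i|\le C\sigma$, so
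$$N^2\ge\sum_{i\in Z}\omega_i\left[\tfrac12(v_i-\bar v_i)^2-(u_i-\bar v_i)^2\right]\ge cT-C\eta\sigma^2.$$
On the other hand, (8), (19), and (20) give $\sigma^2\le C(\eta T+N^2)$. Shrinking the neighborhood and the range of $\epsilon$ makes $\eta$ as small as we please. The two inequalities then combine to give $T+\sigma^2\le CN^2$.

By convexity in the residuals,
$$\sum_i(\bar v_i+b)(r_i-\bar r_i)\le2[L_\epsilon(\theta)-L_\epsilon(\bar\theta)]\le\sum_i(v_i+b)(r_i-\bar r_i).$$
The left side is $O(\sigma^2)$ because $\bar\theta$ is stationary. By (21), the right side exceeds it by at most $2T+C\sigma^2$. This proves (i) near $\theta^*$.

*Suppose that $\theta^*$ is not stationary,* so that $|u_l^*|>1$ for some $l\in Z$. Near $\theta^*$ we have $N^2\ge\omega_l(|u_l|-1)^2\ge c\epsilon$. For each $i\in Z$, condition (C4) and the relation $|v_i|=1-\epsilon/\omega_i$ give
$$c\le\big||u_i|-1\big|\le|u_i-v_i|+\epsilon/\omega_i.$$
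Squaring and multiplying by $\omega_i$ shows that $\omega_i\le C(N^2+\epsilon)\le CN^2$. Since $\Xi_\epsilon(\theta^*,u_Z^*)=O(\epsilon)$ and $N$ is bounded, (19) and (20) yield $\|\theta-\theta^*\|\le CN$. Consequently, by (4),
$$2[L(\theta)-L(\theta^*)]=\sum_i(u_i^*+b)[r_i-r_i(\theta^*)]+\sum_{i\in Z}(|r_i|-u_i^*r_i)=O(N^2).$$
Between $\theta^*$ and $\theta$, the term $\epsilon\ln\omega_i$ changes by at most $|r_i|$ if $i\in Z$ and by $O(\epsilon)$ otherwise. This proves (ii) near $\theta^*$.

Outside fixed open neighborhoods of the critical points, Lemma 1 and compactness bound $\|\Delta\|$ away from zero for small $\epsilon$. Inequality (8) then gives (iii). ■

**Proof of Proposition 3:** Choose $\epsilon_0\le1/2$ so that Lemma 3 applies. Let $V$ consist of 0 and the values $L_\epsilon(\theta^*_\epsilon)$ and $L_\epsilon(\theta^*)$ occurring in that lemma. Both the size of $V$ and the values of $L_\epsilon$ on $\Omega$ are bounded independently of $\epsilon$. Each of the three alternatives therefore implies
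$$\mathrm{dist}(\ell_k,V)\le CN_k^2. \tag{22}$$
With $\gamma=\min\{\epsilon,\delta^2\}$, they also show that
$$\mathrm{dist}(\theta^k,S_\epsilon)>\delta\quad\text{implies}\quad N_k^2\ge c\gamma. \tag{23}$$

Fix $t>0$, and consider the indices $k$ with $t\le N_k^2<2t$. By (22), the corresponding values $\ell_k$ lie in a bounded number of intervals of length $Ct$. By (12) and the monotonicity of $\{\ell_k\}$, the values at two such indices that are congruent modulo $m$ differ by at least $c\Gamma(t)$. The number of these indices is thus at most
$$Ct/\Gamma(t)=C\max\{1,(t/\epsilon)^{1/5}\}.$$
Sum this bound over $t=c\gamma,2c\gamma,4c\gamma,\dots$, stopping at the uniform upper bound on $N^2$. The total is at most $C[\ln(1/\gamma)+\epsilon^{-1/5}]$. Together with (23), this proves (b).

By (b), $\mathrm{dist}(\theta^k,S_\epsilon)\to0$. By (12) and (8), $N_k\to0$ and $\|\theta^{k+1}-\theta^k\|\to0$. Hence the run converges to some $\bar\theta\in S_\epsilon$, and $\ell_k$ decreases to $\ell_\infty=L_\epsilon(\bar\theta)$. For large $k$ we have $\Gamma(N_k^2)=N_k^2$, and only alternative (i), with $\theta^*_\epsilon=\bar\theta$, is possible. Thus
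$$\|\theta^k-\bar\theta\|^2+(\ell_k-\ell_\infty)\le CN_k^2\le C(\ell_k-\ell_{k+m}).$$
It follows that $\ell_k-\ell_\infty$ shrinks by a fixed factor every $m$ steps and that $\|\theta^k-\bar\theta\|^2\le C(\ell_k-\ell_\infty)$. This proves (a).

For (c), apply (b) with $c_1\gamma$ in place of $\delta$, where $c_1$ is a small constant. Some index $k_0$, bounded by (5) with a larger $C$, satisfies $\|\theta^{k_0}-\bar\theta\|\le c_1\gamma$. The function $L_\epsilon$ is Lipschitz on bounded sets uniformly in $\epsilon$, so $\ell_{k_0}-\ell_\infty\le Cc_1\gamma$. If $\|\theta^k-\bar\theta\|>\delta$ for some $k\ge k_0$, then (23) and (12) give $\ell_k-\ell_{k+m}\ge c\gamma$. This is impossible when $c_1$ is small enough. ■

**Proof of Proposition 4:** Take $y=0$, and let $-f$ be the vector of residuals (7). The function $\psi$ is nonnegative and tends to infinity on the right, so $\|f(\theta)\|\to\infty$ as $\|\theta\|\to\infty$.

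The squared residuals determine $e^{-2h_j}$ for $j\le3$ and also $(1-h_4)^2-h_4^2=1-2h_4$. Thus $\Phi$ has a smooth left inverse, the data separate every compact set, and (C1) and (C2) hold. At most one residual vanishes at any point, and its gradient is nonzero. This gives (C3).

Let $h^*>2$ be the unique minimizer of $e^{-t}+\psi(t)$. At a critical point, $h_1=h_2=h_3=h^*$. Since three signs cannot sum to zero, $h_4\in\{-1,0,1\}$. The multiplier of the vanishing residual is $0$ if $h_4=0$ and $\pm2$ otherwise. In the coordinates $h$, the form in (C4) on the subspace $dh_4=0$ is $-[e^{-h^*}+\psi''(h^*)]$ times the identity. Its nonsingularity does not depend on the coordinates, because $\sum_iu_if_i$ has zero gradient at the point. Hence (C4) holds, and the only stationary point $\hat\theta$ has $\hat\theta_1=h^*>2$.

Consider a point with $h_4=0$ and $0\le h_j<2$ for $j\le3$. Because $b=0$, the direction $\Delta$ minimizes $\sum_i(r_i-a_i\Delta)^2/\omega_i$. This problem separates in the variables $dh_j\Delta$. Its solution has $dh_j\Delta=1$ for $j\le3$ and, by symmetry, $dh_4\Delta=0$. Therefore
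$$\Delta=(1,\ 0,\ \theta_1+\theta_2,\ \theta_3+\theta_1\theta_2)^t.$$
A step of size $\alpha$ changes $h$ by exactly
$$\left(\alpha,\ \alpha,\ \alpha-\tfrac12\alpha^2,\ \tfrac13\alpha^2(\alpha-3\theta_2)\right). \tag{24}$$

Let $\beta\le1/2$ be the power of 2 in $[2\epsilon^{1/5},4\epsilon^{1/5})$, and start at $\theta^0=(0,\beta/3,0,0)^t$. We show by induction that for $k\le1/\beta$,
$$\theta_1^k=k\beta,\qquad\theta_2^k=\beta/3,\qquad h_4(\theta^k)=0,\qquad0\le h_j(\theta^k)\le k\beta+\beta/3\quad(j\le3).$$
By (24), it suffices to show that these relations imply $\alpha_k=\beta$.

The step $\beta$ keeps $h_4=0$ and increases $h_1,h_2,h_3$ while leaving them below 2. It reduces three residuals and leaves the others unchanged, so it passes (3).

A step $\alpha\in[2\beta,1]$ makes $h_4\ge\alpha^3/6$. The residual $-h_4$ then adds at least $\alpha^6/(144\epsilon)$ to the surrogate. Each residual $e^{-h_j}$ subtracts at most $(1-e^{-2\alpha})/4\le\alpha/2$. The residuals $1+\psi(h_j)$ and the pair $\pm1-h_4$ make nonnegative contributions. Since $\alpha^5\ge1024\epsilon>216\epsilon$, the surrogate increases and the step is rejected.

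Thus $\alpha_k=\beta$, and $\theta_1^k\le1$ for all $k\le1/\beta$. The result follows from $1/\beta>\epsilon^{-1/5}/4$. ■

**Proof of Proposition 5:** Replacing each $r_i(\theta+\alpha\Delta)$ by $r_i-\alpha a_i\Delta$ changes the sum defining $L_\epsilon(\theta+\alpha\Delta)$ by at most $\|e\|_1$. The majorization $G_i\ge0$ in (10) is valid for arbitrary real residuals. Applying it to the altered sum, and using (9) with $e=0$, gives
$$L_\epsilon(\theta+\alpha\Delta)\le L_\epsilon(\theta)-\tfrac12\left(\alpha-\tfrac12\alpha^2\right)N^2+\|e\|_1\le L_\epsilon(\theta)-\tfrac14\alpha N^2+C\alpha^2N^2.$$
Hence (6) holds for all $\alpha$ below a constant independent of $\epsilon$, and $\ell_k-\ell_{k+1}\ge cN_k^2$. This is (12) with $m=1$ and $\Gamma(t)=t$. The proof of Proposition 3 used (C2) and test (3) only through (12). It now applies with $t/\Gamma(t)=1$ and gives the count $C\ln(1/\gamma)\le C\ln[1/(\epsilon\delta)]$. ■

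**Proof of Proposition 6:** We begin with the dimension count of Sontag (2002). Let $\Psi(\mu,x,y)$ be analytic, where $(x,y)\in\mathcal X\times R$ and $\mu$ ranges over an analytic manifold of dimension less than $n$. Then almost all data have the following property: every $\mu$ for which $\Psi(\mu,\cdot,\cdot)$ is not identically zero satisfies $\Psi(\mu,x_i,y_i)\ne0$ for some $i$.

To see this, suppose that such a function vanishes at all $n$ data points. It vanishes to finite order at each. For each $i$, some partial derivative in $(x,y)$, possibly of order zero, therefore vanishes at $(\mu,x_i,y_i)$ and has a nonzero gradient in $(x,y)$ there. For each of the countably many choices of these derivatives, the $n$ conditions define a submanifold of codimension $n$ in the space of $\mu$ and the data. Its dimension is less than that of the data space, so its projection has measure zero.

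We apply this fact to three functions:
$$[y-g(x,\theta)]^2-[y-g(x,\phi)]^2,\qquad [y-g(x,\theta)]\,d_\theta g(x,\theta)z,\qquad [y-g(x,\theta)]\,\big\|d_x\{d_\theta g(x,\theta)z\}\big\|^2.$$
In the first, $\mu=(\theta,\phi)$ with distinct $\theta,\phi\in\Theta$. In the other two, $\mu=(\theta,z)$ with $\theta\in\Theta$ and $\|z\|=1$. The dimension is at most $2p$ in each case. The first two functions show that almost all data separate every compact subset of $\Theta$, which gives (C1) and (C2). The third shows that almost all data have the following property.

(P) If $\theta\in\Theta$ and $d_\theta g(x,\theta)z$ is not constant in $x$, then its gradient in $x$ is nonzero at some $x_j$ with $r_j(\theta)\ne0$.

Next we use the parametric form of Sard's theorem (Guillemin and Pollack, 1974, Chapter 2). If a smooth map is a submersion jointly in its unknowns and parameters on an open set, then for almost all parameters it is a submersion in the unknowns alone at each of its zeros in that set. For any index set $Z$, the map $r_Z$ is a submersion through its dependence on $y$. This gives (C3).

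For (C4), fix $Z$, and let $I$ be either $Z$ or $Z$ with one index removed. Fix values $u_i=\pm1$ for $i\notin I$, and consider
$$F=\Big(r_Z,\ \sum_i(u_i+b)a_i^t\Big)$$
with unknowns $(\theta,u_I)$ and with the data as parameters. We claim that if the data satisfy (P), then $F$ is a joint submersion at each of its zeros for which $\theta\in\Theta$ and $Z(\theta)=Z$.

Suppose that $(\zeta,z)$ annihilates the range of $dF$ at such a zero. The derivatives in $y$ give $\zeta=0$, and those in $u_I$ give $a_iz=0$ for $i\in I$. For $j\notin Z$ we have $u_j+b\ne0$, so the derivatives in $x_j$ show that $d_\theta g(x,\theta)z$ has zero gradient at $x=x_j$. By (P), this function of $x$ is constant. If $z\ne0$, the constant is nonzero by hypothesis. Then $I$ must be empty, every $u_i$ equals $\pm1$, and $F=0$ implies $\sum_i(u_i+b)=0$. The last equation says that $nq$ is the number of indices with $u_i=-1$, contrary to assumption. Thus $z=0$, and the claim holds.

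Apply Sard's theorem on the open set where $F$ is a joint submersion, for each of the finitely many choices of $Z$, $I$, and signs. When $I=Z$, it shows that for almost all data the matrix (18) is nonsingular at every critical point in $\Theta$. This gives the required nonsingularity of the quadratic form. When $I$ omits an index $l$, there are more equations than unknowns, so for almost all data there is no such zero. Hence $|u_l|\ne1$ at every critical point in $\Theta$ with $r_l=0$. ■
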